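\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb F}

\title{Fixed-Rate MDP Convolutional Codes with Polylogarithmically Many Encoder Gates per Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum distance profile (MDP) convolutional codes of length $n$, dimension $k$ and degree $\delta$ have optimal column distances up to time $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. This forces every row of a generator matrix to have more than $\delta$ nonzero coefficients. We show that the encoder can nevertheless be very sparse. For every fixed rate, all $n$ and $\delta$, and all finite fields above a size $2^{O(n(L+1))}$, some MDP code has a time-invariant encoder with exactly $\delta$ delay elements and only $O(n\log^{\kappa}(L+2))$ adders and multipliers. Here $\kappa$ is a large absolute constant. For fixed $n$, the number of gates is thus polylogarithmic in $\delta$ instead of linear. The wiring is explicit, while the multipliers come from an existence argument. Conversely, at a fixed rate every online encoder with these column distances needs $\Omega(n\log(L+2))$ operations per time step. Periodically time-varying codes attain this bound.
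\end{abstract}

\section{Introduction}

A convolutional encoder is a circuit of adders, constant multipliers and delay elements over a finite field $\F_q$. In each time step it reads $k$ information symbols and writes $n$ code symbols. The least number of delay elements with which a code can be encoded is its degree $\delta$ \cite{forney}. Among codes of degree $\delta$, those with a \textbf{maximum distance profile (MDP)} keep their column distances optimal for the longest possible time \cite{GRS,HRS}, namely up to
\begin{equation}\label{eq:L}
L=\left\lfloor\frac{\delta}{k}\right\rfloor+\left\lfloor\frac{\delta}{n-k}\right\rfloor .
\end{equation}
So the memory needed for optimal column distances is known. Much less is known about the arithmetic that is needed.

Most work on MDP codes concerns the field size; see \cite{luo,chen,shi} for the case $L=1$. The cost of encoding was taken up by Dang, Lieb, Makkonen, Soto and Sprintson \cite{dang}. For $k>n-k=\delta$ they complete a Cauchy matrix $G_0$ by a sparse matrix $G_1$, and they obtain an MDP generator matrix $G_0+G_1z$ that can be applied with $O(n\log^2n)$ operations on code symbols. This approach is continued in \cite{dang2}. For large degrees, however, sparse generator matrices do not exist. Each row of a generator matrix is a codeword, and in an MDP code its weight exceeds $(n-k)(L+1)>\delta$. A shift register that implements the matrix directly therefore has more than $k\delta$ taps. To our knowledge, no family of MDP codes was known to have time-invariant encoders with $o(\delta)$ gates, even for $(n,k)=(2,1)$.

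Our main result (Theorem~\ref{thm:main}) is that a small circuit can produce these dense codes. Let $n_0=n/\gcd(n,k)$ be the denominator of the rate, and let
\begin{equation}\label{eq:q}
q>2n^2(L+1)^2\binom{n(L+1)}{k(L+1)} .
\end{equation}
Then some $(n,k,\delta)$ MDP code over $\F_q$ has a time-invariant encoder with $\delta$ delay elements and
\[
O\big(n\,(n_0\log(L+2))^{\kappa}\big)
\]
adders and multipliers, where $\kappa$ is an absolute constant. At a fixed rate we also prove the lower bound $\Omega(n\log(L+2))$, which holds even for nonlinear and time-varying encoders (Theorem~\ref{thm:lower}). Hence, at a fixed rate and over such fields, the least number of gates per code symbol is $(\log L)^{\Theta(1)}$ as $L\to\infty$, uniformly in $n$. If the multipliers may vary periodically in time, the exact order is $\log L$ (Theorem~\ref{thm:varying}). These results are asymptotic. Our proof gives $\kappa=164$, which we have not tried to optimize, and it does not give the multipliers explicitly.

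As in \cite{dang}, we fix the zero entries of a matrix, treat the other entries as indeterminates, and show that a minor is nonzero by isolating an extreme monomial. Here the matrix describes the circuit instead of the generator polynomials. The difficulty is time-invariance. The same few multipliers act in every step, so different systems of paths through the circuit give the same monomial and may cancel. A related gap between time-varying and time-invariant systems is known in structural control theory \cite{poljak}. We avoid it by using a different specialization of the circuit for each minor. The delay lines are rewired into a few feedback loops, whose lengths are chosen for that minor by hashing and by the large sieve. Most of the work goes into keeping the total length of the loops at most $\delta$, as the MDP property requires.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:ex} shows that suitable loops exist for each minor. Section~\ref{sec:con} builds one circuit that serves all minors and proves the main result. Section~\ref{sec:comp} contains the lower bound, the time-varying encoder and a comparison with earlier work.

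\section{Preliminaries}\label{sec:pre}

We assume $0<k<n$ and write $r=n-k$ and $[m]=\{1,\dots,m\}$. Implied constants are absolute, except in statements about a fixed rate, where they may depend on the rate.

\begin{definition}
An $(n,k,\delta)$ \textbf{convolutional code} $\mathcal C$ is the row module of a matrix $G(z)\in\F_q[z]^{k\times n}$ of rank $k$ whose $k\times k$ minors have maximal degree $\delta$. As usual, $G(0)$ is assumed to have rank $k$. The \textbf{$j$-th column distance} $d_j^c$ is the least Hamming weight of $(v_0,\dots,v_j)$ over all codewords $\sum_t v_tz^t$ with $v_0\neq0$.
\end{definition}

One always has $d_j^c\le r(j+1)+1$, and equality for $j$ implies equality for all smaller indices \cite{GRS}. The code is \textbf{MDP} if equality holds for the value $j=L$ of \eqref{eq:L}. From \eqref{eq:L} we get $\delta<k(L+1)$, and also
\begin{equation}\label{eq:ab}
\min\{ka,rb\}\le\delta\qquad\text{for all integers }a,b\ge0\text{ with }a+b=L+1 .
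\end{equation}

\begin{definition}
A \textbf{circuit} is a directed network of two-input adders, multipliers by constants and unit delay elements, in which every directed cycle contains a delay element. The delay elements initially hold zero, and fan-out is free. Adders and multipliers are the \textbf{gates}. Unless stated otherwise, circuits are \textbf{time-invariant}, that is, the constants never change.
\end{definition}

A circuit with $k$ inputs and $r$ outputs computes $u(z)\mapsto u(z)T(z)$ for a rational $k\times r$ matrix $T(z)=\sum_{t\ge0}T_tz^t$. It is a systematic encoder for the non-catastrophic code $\mathcal C_T$ of all polynomial vectors $(u,uT)$. The degree of $\mathcal C_T$ equals the rank of the block Hankel matrix $(T_{i+j+1})_{i,j\ge0}$; see \cite{forney,RY}. If the circuit has $\delta$ delay elements, this rank is at most $\delta$ and is already attained for $0\le i,j<\delta$.

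\begin{definition}
A \textbf{pattern} $P=(U,V)$ consists of a set $U\subseteq\{0,\dots,L\}\times[k]$ of \textbf{sources} and a set $V\subseteq\{0,\dots,L\}\times[r]$ of \textbf{sinks} with $|U|=|V|$. The two coordinates of a source or sink are its \textbf{time} and its \textbf{port}. The \textbf{height} $h_P(t)$ is the number of sources minus the number of sinks with time at most $t$. The pattern is \textbf{admissible} if $h_P(t)\ge0$ for all $t$. With $T_t=0$ for $t<0$, put
\[
\Delta_P(T)=\det\big((T_{t-s})_{ij}\big)_{(s,i)\in U,\ (t,j)\in V},
\]
and put $\Delta_P(T)=1$ for the empty pattern.
\end{definition}

There are $\binom{n(L+1)}{k(L+1)}$ patterns. If $P$ is not admissible, then $\Delta_P(T)=0$ for every $T$. By \eqref{eq:ab}, every pattern satisfies
\begin{equation}\label{eq:height}
h_P(t)\le\min\{k(t+1),r(L-t)\}\le\delta .
\end{equation}
The next lemma is one direction of the criterion in \cite{HRS}. We include the proof because it also applies to time-varying encoders.

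\begin{lemma}\label{lem:crit}
If $\Delta_P(T)\ne0$ for all admissible $P$, then $d_j^c(\mathcal C_T)=r(j+1)+1$ for all $j\le L$.
\end{lemma}

\begin{proof}
Suppose that $u_0\ne0$ and that $(u,uT)$ has weight at most $r(j+1)$ up to time $j$. Up to that time, $uT$ then has at least as many zero entries as $u$ has nonzero entries. Let $t$ be the first time up to which this holds. Let $U$ be the support of $u$ up to time $t$, and let $V$ consist of $|U|$ zero positions of $uT$ up to time $t$. Then $P=(U,V)$ is admissible, and $u$ gives a dependence among the rows of $\Delta_P(T)$, a contradiction.
\end{proof}

\begin{lemma}[{\cite[Lemma 2.1]{alon}}]\label{lem:alon}
A nonzero polynomial over $\F_q$ whose degree in each variable is less than $q$ is nonzero at some point with coordinates in $\F_q$.
\end{lemma}

A \textbf{superconcentrator} is an acyclic graph with $m$ inputs and $m$ outputs in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths. There are explicit superconcentrators with $O(m)$ edges \cite{valiant,GG}. Let each edge multiply by its own indeterminate and let each vertex add. This gives a circuit with $O(m)$ gates and no delays whose matrix is \textbf{superregular}, meaning that all its minors are nonzero. Indeed, a minor becomes $\pm1$ if we put $1$ on the edges of the corresponding paths and $0$ elsewhere. This observation goes back to \cite{valiant}; see also \cite{DL}.

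Finally, we use two facts about primes. For every integer $Z\ge2$ we have \cite[Ch.~5]{shoup}
\begin{equation}\label{eq:primes}
\#\{N\text{ prime}: Z<N\le2Z\}\ \ge\ \frac{Z}{3\ln(2Z)}\ \ge\ \frac{Z}{6\ln Z}.
\end{equation}
Let $Y$ be a subset of $\lambda$ consecutive integers, and let $Y(N,a)$ count its elements congruent to $a$ modulo $N$. The large sieve inequality \cite{montgomery} states that
\begin{equation}\label{eq:sieve}
\sum_{N\le Q,\ N\text{ prime}}N\sum_{a\bmod N}\Big(Y(N,a)-\frac{|Y|}{N}\Big)^2\le(\lambda+Q^2)\,|Y| .
\end{equation}

\section{Existence of few short loops for each minor}\label{sec:ex}

In this section we fix $(n,k,\delta)$ and an arbitrary field, and we put
\[
\Lambda=\lceil 1000\,n\log_2(L+2)\rceil .
\]
Let $E_{ij}$ denote the $k\times r$ matrix unit.

\begin{definition}
A \textbf{loop} of \textbf{length} $N$, with tap $c\in[N]$ and ports $i\in[k]$, $j\in[r]$, is the transfer matrix
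\[
\frac{w\,(\gamma z)^c}{1-(\gamma z)^N}\,E_{ij},
\]
where $w$ and $\gamma$ are indeterminates used by this loop only.
\end{definition}

The coefficient of $z^t$ in a loop is $w\gamma^tE_{ij}$ if $t>0$ and $t\equiv c\pmod N$, and it is zero otherwise. A loop is realized by a ring of $N$ delay elements. We shall show that each single admissible minor is nonzero for some sum of a constant matrix and $\Lambda^{O(1)}$ loops of total length at most $\delta$.

We say that a term $X(z)$ \textbf{reduces} $P$ to $P'$ if $\Delta_{P'}(T)\neq0$ implies $\Delta_P(T+X)\ne0$ for every $T$ that does not involve the indeterminates of $X$. Suppose that terms in disjoint sets of indeterminates successively reduce $P$ to the empty pattern. Then $\Delta_P$ is nonzero at their sum.

Call a pattern \textbf{separated} if no time carries both a source and a sink.

\begin{lemma}\label{lem:sep}
The $kr$ constant terms $w_{ij}E_{ij}$ successively reduce an admissible pattern to a separated admissible pattern.
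\end{lemma}

\begin{proof}
Let $P'$ arise from $P$ by removing every pair of a source $(t,i)$ and a sink $(t,j)$ at the same time. This does not change the heights. The leading coefficient of $\Delta_P(T+w_{ij}E_{ij})$ in $w_{ij}$ is $\pm\Delta_{P'}(T)$ whenever the latter is nonzero. Now repeat this for all $(i,j)$.
\end{proof}

List the elements of a separated admissible pattern by time. Maximal runs of sources alternate with maximal runs of sinks. A run of sources together with the following run of sinks is a \textbf{peak}, and the peaks partition the pattern. A source at time $s$ and a sink at time $t>s$ form a \textbf{pair} with \textbf{lag} $t-s$. The \textbf{gap} of the pattern is the least lag of a pair. Removing elements does not decrease the gap, and a pattern with gap greater than $L$ is empty.

Suppose that the gap is at least $g\ge1$, and call a pair \textbf{close} if its lag is at most $2g$. A close pair lies in a single peak. Otherwise there would be a sink at a time $t'$ and a source at a time $s'$ with $s<t'<s'<t$, and the lag would be at least $2g+1$.

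Given a loop with parameters $N,c,i,j$, each peak and each residue $a$ modulo $N$ determine a \textbf{cell}. It consists of the sources of that peak with port $i$ and time $\equiv a$, and of the sinks of that peak with port $j$ and time $\equiv a+c$. The \textbf{inner pair} of a cell consists of its last source and its first sink, if both exist.

\begin{lemma}\label{lem:loop}
Let $P$ be separated and admissible with gap at least $g$. Given a loop, remove from $P$ the inner pair of every cell that contains a close pair. The resulting pattern $P'$ is admissible, and the loop reduces $P$ to $P'$.
\end{lemma}

\begin{proof}
Each peak loses equally many sources and sinks, so the heights between peaks do not change. Within a peak the height first rises and then falls. Hence $P'$ is admissible.

Let $X$ be the loop. Let $A$ be the $0$--$1$ matrix on $U\times V$ that marks the pairs with ports $i,j$ and lag $\equiv c\pmod N$. Write $\Sigma U'$ for the sum of the times in a set $U'$. Expanding the determinant of a sum gives
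\[
\Delta_P(T+X)=\sum_{|U'|=|V'|}\pm\,w^{|U'|}\gamma^{\Sigma V'-\Sigma U'}\det(A_{U',V'})\,\Delta_{(U\setminus U',V\setminus V')}(T).
\]
Give $w$ the weight $2g+\frac12$ and $\gamma$ the weight $-1$.

Suppose that $\det A_{U',V'}\ne0$. Then $U'$ and $V'$ are matched by marked pairs, and the weight of the monomial is the sum of $2g+\frac12-\text{lag}$ over these pairs. A summand is positive for a close pair and negative for any other pair. A close marked pair lies in one cell. Two sources in the same cell have equal rows in $A$, so the matching has at most one pair in each cell. In a cell, the inner pair has strictly the smallest lag. Thus the weight is at most that of the removed sets $(U_0,V_0)$, with equality only for $(U',V')=(U_0,V_0)$.

If the removed pairs are ordered by their peaks, then $A_{U_0,V_0}$ is unitriangular. So the corresponding monomial has coefficient $\pm\Delta_{P'}(T)$.
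\end{proof}

The next lemma doubles the gap with few loops. It uses the standard device of hashing modulo a random prime. Its loops may be much longer than the number of pairs that they remove.

\begin{lemma}\label{lem:clear}
A separated admissible pattern with gap at least $g$ can be reduced to an admissible pattern with gap greater than $2g$ by at most $\Lambda^4$ loops, which remove only close pairs. Their total length is at most $4\Lambda^5g$. It is also at most $\Lambda^3$ times the number of removed pairs.
\end{lemma}

\begin{proof}
Let $\mu$ be the largest number of disjoint close pairs, and suppose that $\mu>0$. We find a loop of length $N$ that removes $p$ pairs in Lemma~\ref{lem:loop}, where
\begin{equation}\label{eq:oneloop}
p\ge\mu\Lambda^{-3},\qquad N\le\Lambda^3p,\qquad N\le4g\Lambda .
\end{equation}
This suffices. The new value of $\mu$ is at most $\mu-p$, and initially $\mu\le n(L+1)$. So $\mu=0$ after at most $1+\Lambda^3\ln(n(L+1))\le\Lambda^4$ loops.

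Fix $\mu$ disjoint close pairs. Keep those with the most frequent ports $(i,j)$, which leaves at least $\mu/n^2$ pairs. Suppose that a peak contains $\nu>0$ of them, and put $\nu'=\lceil\nu/2\rceil$. Since $2(\nu'-1)<\nu$, one of these pairs avoids both the last $\nu'-1$ of their sources and the first $\nu'-1$ of their sinks. Hence each of the last $\nu'$ sources is close to each of the first $\nu'$ sinks. In particular, $\nu'\le\min\{2g,L\}$.

Round each $\nu'$ down to a power of two, which exceeds $\nu/4$. Some value $b\le 2g$ is then obtained for $f$ peaks, where
\[
fb\ge\frac{\mu}{4n^2(1+\log_2L)} .
\]
In each of these peaks select $b$ sources with port $i$ and $b$ sinks with port $j$ such that all $b^2$ pairs are close.

Put $Z=b\Lambda$. Choose a prime $N\in(Z,2Z]$ and then a tap $c\in[N]$ uniformly at random. Two distinct times are congruent modulo at most $\ln L/\ln Z$ of these primes. By \eqref{eq:primes}, they are congruent modulo $N$ with probability at most $6\ln L/Z\le1/(4b)$. In one peak, the expected number of congruences between two selected sources or two selected sinks is therefore at most $b/4$. So with probability at least $1/2$, the sources and the sinks each occupy at least $b/2$ residue classes. In that case, on average over $c$, at least $b^2/(4N)\ge b/(8\Lambda)$ cells of the peak contain a close pair.

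Some choice of $N$ and $c$ thus gives $p\ge fb/(16\Lambda)$. Together with $N\le2b\Lambda$, this yields \eqref{eq:oneloop}.
\end{proof}

A separated pattern may have $\delta$ sources, and then the loops must remove one pair per unit of length on average. The following lemma supplies loops that come very close to this when the pattern is dense.

\begin{lemma}\label{lem:sieve}
Let $\Lambda^{64}\le\lambda\le L+1$. Let $X_1$ and $X_2$ be subsets of two intervals of $\lambda$ integers, each with more than $\lambda\Lambda^{-5}$ elements, and put $y=2\lambda-|X_1|-|X_2|$. Then there is an integer $N$ with $\lambda\Lambda^{-32}\le N\le\lambda$ such that at most $y\Lambda^{-53}$ residue classes modulo $N$ miss $X_1$ or $X_2$.
\end{lemma}

\begin{proof}
Put $Z=\lceil\lambda\Lambda^{-32}\rceil$, so that $\lambda\le Z^2$. Every prime $N\in(Z,2Z]$ satisfies $N\le4\lambda\Lambda^{-32}$. Let $\omega_N$ be the number of classes modulo $N$ that miss $X_1$ or $X_2$. Let $Y_e$ be the complement of $X_e$ in its interval. If the class $a$ misses $X_e$, then
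\[
Y_e(N,a)-\frac{|Y_e|}{N}\ \ge\ \frac{|X_e|}{N}-1\ \ge\ \frac{\Lambda^{27}}5 .
\]
Apply \eqref{eq:sieve} with $Q=2Z$ to $Y_1$ and $Y_2$ and add the results. We get $Z\Lambda^{54}\sum_N\omega_N\le125Z^2y$. By \eqref{eq:primes}, some prime has $\omega_N\le750\,y\Lambda^{-54}\ln Z\le y\Lambda^{-53}$.
\end{proof}

We now combine the two kinds of loops.

\begin{theorem}\label{thm:loops}
For every admissible pattern $P$ there are at most $\Lambda^{81}$ loops, of total length at most $\delta$, with the following property. If $T$ is the sum of these loops and of a constant matrix of indeterminates, then $\Delta_P(T)\ne0$.
\end{theorem}

\begin{proof}
We reduce $P$ to the empty pattern. Lemma~\ref{lem:sep} gives a separated pattern $P_0$. If $L=0$, then $P_0$ is empty, so assume $L\ge1$.

\smallskip
\emph{Step 1: reduction to few peaks.}
Obtain $P_{e+1}$ from $P_e$ by Lemma~\ref{lem:clear} with $g=2^e$. Stop at the first $e$ for which $P_e$ has at most $\Lambda^7$ peaks. The loops used so far have total length at most $4\Lambda^5(2^e-1)$.

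Call a time \emph{idle} if it carries no element of $P_e$. Suppose that $e\ge1$. In a peak of $P_{e-1}$, let $s$ be the time of the last source and $t$ the time of the first sink, so that $t-s\ge2^{e-1}$. All times strictly between $s$ and $t$ are idle. If $t-s=2^{e-1}$, then $s$ or $t$ is idle too, because $P_e$ has gap greater than $2^e$. Since $P_{e-1}$ has more than $\Lambda^7$ peaks, there are at least $\Lambda^72^{e-1}$ idle times. For every $e\geq 0$, the length used in Step 1 is therefore at most $\Lambda^{-1}$ times the number of idle times.

\smallskip
\emph{Step 2: a template.}
Partition $\{0,\dots,L\}$ into at most $\Lambda^7$ source intervals and at most $\Lambda^7$ sink intervals, so that the sources of $P_e$ lie in the former and its sinks lie in the latter. A source interval together with a port in $[k]$ forms a \emph{source box} of possible source positions. \emph{Sink boxes} are defined in the same way with ports in $[r]$. The union of all boxes is the \emph{template}.

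Both the pattern and the boxes will shrink. At any moment, a position of the template that is not in the pattern is a \emph{hole}, and an element of the pattern that is not in the template is a \emph{stray}. Initially there are no strays.

Let $m$ be the number of sources of $P_e$ and $x$ the initial number of holes. Let $a$ and $b$ be the total lengths of the source intervals and of the sink intervals. Then $m\le\min\{ka,rb\}\le\delta$ by \eqref{eq:ab}, and
\begin{equation}\label{eq:x}
x=(ka-m)+(rb-m)\le n\Big(L+1-\frac mk-\frac mr\Big)\le n\big(1+2(\delta-m)\big).
\end{equation}
Every idle time contains a hole, so Step 1 used length at most $x/\Lambda$. We shall finish the reduction with length at most $m+x/\Lambda$. This is enough: by \eqref{eq:x} we have $m+2x/\Lambda<\delta+1$, and the total length is an integer.

\smallskip
\emph{Step 3: the procedure.}
We run one round for each of $g=2^e,2^{e+1},\dots$ with $g\le L$. At the start of a round the gap is at least $g$.

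If a source box $I$ precedes a sink box $J$, their \emph{distance} is the first time of $J$ minus the last time of $I$. Empty boxes are discarded. As long as some distance is at most $2g$, choose $I$ and $J$ with the least distance $d$, and put
\begin{equation}\label{eq:lambda}
\lambda=\min\{|I|,\ |J|,\ g+1-\lceil d/2\rceil\}\ge1 .
\end{equation}
Let $I'$ consist of the last $\lambda$ positions of $I$, and $J'$ of the first $\lambda$ positions of $J$. All lags between $I'$ and $J'$ are at most $d+2(\lambda-1)\le2g$. Make one of the following moves.
\begin{itemize}
\item[(a)] If $I'$ or $J'$ contains at most $\lambda\Lambda^{-5}$ elements of the pattern, delete one such set from the template. No loop is used.
\item[(b)] Otherwise take $N=1$ if $\lambda<\Lambda^{64}$. If $\lambda\ge\Lambda^{64}$, take $N$ from Lemma~\ref{lem:sieve}, applied to the times of the pattern in $I'$ and $J'$. Apply Lemma~\ref{lem:loop} to the loop of length $N$ with tap $c=N$ and with the ports of $I$ and $J$. Then delete the last $N$ positions of $I$ and the first $N$ positions of $J$ from the template.
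\end{itemize}
Every move shrinks the template, so eventually all distances exceed $2g$. We then end the round by applying Lemma~\ref{lem:clear}, which raises the gap above $2g$. After the last round the pattern is empty.

\smallskip
\emph{Step 4: the number of loops.}
Fix a round and two boxes $I,J$. The quantity \eqref{eq:lambda} never increases during the round, and a move (b) on $I,J$ lowers it by $N$. So there are at most $1+\Lambda^{32}\ln(L+1)$ such moves with $\lambda\ge\Lambda^{64}$, and fewer than $\Lambda^{64}$ others. There are at most $n^2\Lambda^{14}$ pairs of boxes and at most $1+\log_2L$ rounds. Hence at most $\Lambda^{48}$ moves use Lemma~\ref{lem:sieve}, and at most $\Lambda^{80}$ moves use $N=1$. All applications of Lemma~\ref{lem:clear}, including those in Step 1, use at most $\Lambda^5$ loops. The total is at most $\Lambda^{81}$.

\smallskip
\emph{Step 5: the effect of a move (b).}
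Call a residue class modulo $N$ \emph{good} if the pattern meets it in both $I'$ and $J'$, and \emph{bad} otherwise. For $N=1$ the only class is good. All elements of the pattern in $I'\cup J'$ lie in one peak, since the pairs between them are close. For each good class, the loop removes the inner pair of the corresponding cell of this peak. Call all other removed pairs \emph{extra}.

Fix a good class. Let $\sigma$ be the source removed from its cell, and let $\tau$ be the position of this class that is deleted from $I$. We claim that these two changes together increase neither the number of holes nor the number of strays. This is clear if $\sigma=\tau$.

If $\sigma$ is earlier than $\tau$, then $\tau$ was a hole, since $\sigma$ is the last source of the cell. So one hole disappears and at most one appears.

If $\sigma$ is later than $\tau$, then it lies after the end of $I$ and before a sink in $J'$. A source box containing $\sigma$ would precede $J$ at a distance less than $d$. Hence $\sigma$ was a stray, so one stray disappears and at most one appears.

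The same argument applies to the sinks. Each bad class adds at most two strays and no holes. Each extra pair adds at most two holes and no strays.

\smallskip
\emph{Step 6: the total length.}
Let $\Omega$ be the total number of bad classes and $\beta$ the total number of extra pairs in all moves (b). Let $E$ be the total number of pairs removed by Lemma~\ref{lem:clear} at the ends of the rounds. At the end of a round all distances exceed $2g$, so each of these $E$ pairs contains a stray. Its removal destroys at least one stray and adds at most one hole.

Put $H=x+2\beta+E$. By Step 5, the number of holes never exceeds $H$, and the moves (a) destroy at most $H$ holes in total. Lemma~\ref{lem:sieve} and Step 4 give
\[
\Omega\le\Lambda^{48}\cdot\Lambda^{-53}H=\Lambda^{-5}H .
\]
A move (a) destroys at least $\lambda/2$ holes and adds at most $\lambda\Lambda^{-5}$ strays. Counting strays, we obtain
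\[
E\le2\Lambda^{-5}H+2\Omega\le4\Lambda^{-5}H ,
\]
and hence $H\le2(x+2\beta)$.

The length of the loop in a move (b) equals the number of pairs that it removes, plus the number of bad classes, minus the number of extra pairs. So these loops have total length at most $m+\Omega-\beta$. The loops at the ends of the rounds have total length at most $\Lambda^3E$. Altogether, Step 3 uses length at most
\[
m-\beta+5\Lambda^{-2}H\ \le\ m-\beta+10\Lambda^{-2}(x+2\beta)\ \le\ m+x/\Lambda ,
\]
as required in Step 2.
\end{proof}

\section{Construction}\label{sec:con}

The loops of Theorem~\ref{thm:loops} depend on the minor. We now cut $\delta$ delay elements into a few fixed delay lines from which every such family of loops can be assembled.

\begin{lemma}\label{lem:lines}
Let $\delta\ge0$ and $M\ge1$. There are $s\le2+M\log_2(\delta+1)$ positive integers $\ell_1,\dots,\ell_s$ with sum $\delta$ that have the following property. Whenever $\delta=d_1+\dots+d_M$ with integers $d_i\ge0$, they can be partitioned into $M$ groups with sums $d_1,\dots,d_M$.
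\end{lemma}

\begin{proof}
Write $S_i=\ell_1+\dots+\ell_i$, and define
\[
\ell_{i+1}=\min\{1+\lfloor S_i/M\rfloor,\ \delta-S_i\}
\]
until the sum is $\delta$. Except possibly in the last step, $S_{i+1}\ge(1+1/M)S_i$. This gives the bound on $s$. If $M$ nonnegative integers have sum $S_{i+1}$, the largest is at least $\lceil(S_i+1)/M\rceil\ge\ell_{i+1}$. Put $\ell_{i+1}$ into its group and continue by induction on $i$.
\end{proof}

Let $\rho=\gcd(n,k)$, and put $n_0=n/\rho$, $k_0=k/\rho$, $r_0=r/\rho$ and $\delta_0=\lfloor\delta/\rho\rfloor$. Since $\lfloor\delta_0/k_0\rfloor=\lfloor\delta/k\rfloor$ and $\lfloor\delta_0/r_0\rfloor=\lfloor\delta/r\rfloor$, the parameters $(n_0,k_0,\delta_0)$ have the same value of $L$. From now on, $\Lambda=\lceil1000\,n_0\log_2(L+2)\rceil$. Write $\delta=\delta_1+\dots+\delta_\rho$ with $\delta_\nu\in\{\delta_0,\delta_0+1\}$.

The $\nu$-th \textbf{block} is a circuit with $k_0$ inputs and $r_0$ outputs. It contains the delay lines that Lemma~\ref{lem:lines} gives for $\delta_\nu$ and $M=2\Lambda^{81}+1$. Each output of the block and the entrance of each line is a linear combination of the inputs of the block and the exits of the lines. All coefficients are separate indeterminates. Circuits of this shape are known in audio processing as feedback delay networks \cite{SP}. Since $\delta_\nu\le k_0(L+1)$, a block has $O(\Lambda^{82})$ lines and $O(\Lambda^{164})$ gates. We denote its transfer matrix by $T^{(\nu)}(z)$.

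\begin{lemma}\label{lem:block}
We have $\Delta_P(T^{(\nu)})\ne0$ for every admissible pattern $P$ with $k_0$ source ports and $r_0$ sink ports.
\end{lemma}

\begin{proof}
Take the loops of Theorem~\ref{thm:loops} for $P$ and $(n_0,k_0,\delta_0)$. For each loop, of length $N$ and with tap $c$, form two groups of lines with total lengths $c$ and $N-c$. Collect the unused lines in one further group. Lemma~\ref{lem:lines} allows this.

Now specialize the coefficients. Join the lines of each loop into a ring, with the first group first. Feed input $i$ into the start of the ring, and send the exit of the first group to output $j$ with the factor $w$. Multiply by $\gamma^\ell$ at the entrance of each line of length $\ell$. Keep the direct coefficients from inputs to outputs, and set the remaining coefficients to zero. The result is the matrix $T$ of Theorem~\ref{thm:loops}. So the polynomial $\Delta_P(T^{(\nu)})$ has a nonzero specialization.
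\end{proof}

Let $B$ and $C$ be the superregular $k\times k$ and $r\times r$ matrices of two superconcentrators with further indeterminates. Our circuit computes
\begin{equation}\label{eq:T}
T(z)=B\,\diag\big(T^{(1)}(z),\dots,T^{(\rho)}(z)\big)\,C .
\end{equation}
It has $\delta$ delay elements and $O(n+\rho\Lambda^{164})$ gates.

\begin{lemma}\label{lem:mix}
The matrix \eqref{eq:T} satisfies $\Delta_P(T)\ne0$ for every admissible pattern $P$.
\end{lemma}

\begin{proof}
A \emph{splitting} of $P$ is a tuple $(P_1,\dots,P_\rho)$ of admissible patterns for the blocks such that, at each time, their numbers of sources and of sinks add up to those of $P$. By the Cauchy--Binet formula, $\Delta_P(T)$ is a sum over all splittings. Each term is $\pm\prod_\nu\Delta_{P_\nu}(T^{(\nu)})$ times a product of minors of $B$ and $C$, so each term is nonzero. We must show that a splitting exists and that the terms do not cancel.

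Suppose that $P$ has $f_t$ sources at time $t$. In a splitting, the number of sources of $P_1$ at time $t$ lies between
\[
\max\{0,f_t-(\rho-1)k_0\}\qquad\text{and}\qquad\min\{f_t,k_0\}.
\]
The analogous bounds with $r_0$ hold for the sinks, and $0\le h_{P_1}\le h_P$. Call any pattern with these properties \emph{feasible}. The heights of feasible patterns are exactly the integer solutions of a system
\begin{equation}\label{eq:diff}
h(-1)=0,\qquad 0\le h(t)\le h_P(t),\qquad a_t\le h(t)-h(t-1)\le b_t
\end{equation}
with integers $a_t,b_t$. The number $f_t/\rho$ lies between the bounds above, and likewise for the sinks. So $h_P/\rho$ is a real solution of \eqref{eq:diff}, and $\lfloor h_P/\rho\rfloor$ is an integer solution. Thus a feasible pattern exists. Subtracting the counts of any feasible pattern from those of $P$ leaves the counts of an admissible pattern for $\rho-1$ blocks. By induction on $\rho$, every feasible pattern is the first member of a splitting.

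To separate the terms, we rescale the coefficients of each block by new indeterminates. In block $\nu$, replace $z$ by $\gamma_\nu z$, which amounts to a factor $\gamma_\nu^\ell$ at the entrance of each line of length $\ell$. Also multiply each input port and each output port by its own indeterminate. Then $\Delta_{P_\nu}(T^{(\nu)})$ is multiplied by $\gamma_\nu^{\sum_th_{P_\nu}(t)}$ and by one port variable for each source and sink of $P_\nu$. Order the new monomials lexicographically, with $\gamma_1$ first, then the port variables of block $1$, then $\gamma_2$, and so on.

The integer solutions of \eqref{eq:diff} are closed under pointwise maximum, so exactly one of them maximizes $\sum_th(t)$. Given this height, the sets of ports used by a feasible pattern at different times can be chosen independently. At each time, different choices give different monomials. Hence a unique $P_1$ gives the largest monomial in the variables of block $1$. Repeating the argument with the remaining counts determines $P_2,\dots,P_\rho$. The largest monomial therefore occurs in exactly one term, and $\Delta_P(T)\ne0$.
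\end{proof}

It remains to choose the multipliers.

\begin{theorem}\label{thm:main}
Let $0<k<n$ and $\delta\ge0$, let $L$ be given by \eqref{eq:L}, and put $n_0=n/\gcd(n,k)$. For every prime power $q$ satisfying \eqref{eq:q}, there is a non-catastrophic $(n,k,\delta)$ MDP convolutional code over $\F_q$ that has a time-invariant systematic encoder with exactly $\delta$ delay elements and
\[
O\big(n\,(n_0\log(L+2))^{164}\big)
\]
gates.
\end{theorem}

\begin{proof}
We use the circuit \eqref{eq:T}. Chaining all lines of block $\nu$ specializes it to $z^{\delta_\nu}E_{11}$, whose Hankel matrix has rank $\delta_\nu$. Since $B$ and $C$ are invertible, some $\delta\times\delta$ minor of $(T_{i+j+1})_{0\le i,j<\delta}$ is a nonzero polynomial. Multiply it by $\Delta_P(T)$ for all admissible $P$. The product is nonzero by Lemma~\ref{lem:mix}.

A signal passes through a given multiplier at most once per time step. So the entries of $T_t$ have degree at most $t+1$ in each indeterminate. The degree of the product in each indeterminate is therefore at most
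\[
2\delta^2+k(L+1)^2\binom{n(L+1)}{k(L+1)}<q .
\]
By Lemma~\ref{lem:alon}, the product is nonzero for some choice of multipliers in $\F_q$. For this choice, $\mathcal C_T$ has degree exactly $\delta$, and it is MDP by Lemma~\ref{lem:crit}.
\end{proof}

\begin{remark}\label{rem:small}
For small degrees there is a simpler circuit, with $O(n+\delta)$ gates at any rate. Take the superregular matrix $K$ of a superconcentrator, restricted to $k+\delta$ inputs and $r+\delta$ outputs. Feed $\delta$ outputs back to $\delta$ inputs, the $i$-th through one delay element and a multiplier $\gamma^i$. Expand $\Delta_P(T)$ over systems of disjoint paths, and group them by the sets $X_t\subseteq[\delta]$ of delay elements occupied after step $t$. Then $|X_t|=h_P(t)$, and each group contributes a power of $\gamma$ times a product of minors of $K$, up to sign. If $0\le h_P\le\delta$, the lowest power arises only for $X_t=[h_P(t)]$, so $\Delta_P(T)\ne0$. This argument works in a window of any length. It covers all admissible patterns by \eqref{eq:height}. It also covers the Hankel minor with one source at each of the times $0,\dots,\delta-1$ and one sink at each of the times $\delta,\dots,2\delta-1$. The proof of Theorem~\ref{thm:main} then gives an MDP code under \eqref{eq:q}.
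\end{remark}

\section{Computational complexity}\label{sec:comp}

We prove the lower bound in a more general model. An \textbf{online encoder} is a straight-line program whose operations are assigned to time steps. Each operation applies an arbitrary $\F_q$-valued function to at most two values. These are information symbols or previously computed results, from the same step or from earlier steps. Each code symbol of time $t$ is the result of its own operation in step $t$. Memory is free. A circuit is an online encoder after adding at most $n$ operations per step for copying the outputs.

An online encoder is \textbf{optimal up to $L$} if it has the following property for all $s$ and all $j\le L$. Whenever two information sequences first differ at time $s$, their encodings differ in more than $r(j+1)$ symbols of the steps $s,\dots,s+j$. This holds for the circuits of Theorem~\ref{thm:main}. It also holds for every online computation of $u(z)G(z)$, where $G(z)$ generates an MDP code.

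The proof below uses the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{PD}, which Clifford and Jalsenius \cite{CJ} applied to online convolution. Here the column distances force the transfer.

\begin{theorem}\label{thm:lower}
Let $W$ be the largest power of two with $W\le L+1$. In any $W$ consecutive steps, an online encoder that is optimal up to $L$ performs on average at least
\[
\max\Big\{n,\ \frac{\min\{k,r\}}8\Big(\log_2W-\Big\lceil\log_2\frac nr\Big\rceil\Big)\Big\}
\]
operations per step. At a fixed rate this is $\Omega(n\log(L+2))$.
\end{theorem}

\begin{proof}
Writing the code symbols takes $n$ operations per step. For the other bound, split the $W$ steps dyadically. Consider a dyadic interval whose halves have length $\ell\ge n/r$, and put $j=\min\{\ell,\lfloor r\ell/k\rfloor\}$. Then $kj\ge\min\{k,r\}\ell/2$.

Vary the information symbols in the last $j$ steps of the first half, and fix all others. Suppose that two such sequences first differ $j'\le j$ steps before the second half begins. Their encodings differ in more than $r(j'+\ell)\ge nj'$ symbols of those $j'$ steps and the second half. So they differ in the second half, whose code symbols thus take $q^{kj}$ different values.

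These code symbols are determined by the values of the first half that are read by operations of the second half. Hence there are at least $kj$ such reads. A read is counted for at most one dyadic interval, namely the smallest one that contains both of its times. Each admissible value of $\ell$ therefore contributes at least $W\min\{k,r\}/4$ reads. There are at least $\log_2W-\lceil\log_2(n/r)\rceil$ such values, and each operation makes at most two reads.
\end{proof}

The order of this bound cannot be improved without using time-invariance. The following recursion on even and odd time steps is modelled on constructions of optical queues from switches and delay lines \cite{CCL}.

\begin{theorem}\label{thm:varying}
For all $(n,k,\delta)$ and every prime power $q$ satisfying \eqref{eq:q}, there is a systematic encoder over $\F_q$ that is optimal up to $L$ and is a circuit with $\delta$ delay elements and $O(n\log(L+2))$ gates whose multipliers vary with period $L+1$.
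\end{theorem}

\begin{proof}
We build a network $\mathcal N(\delta)$ with $n$ inputs, $n$ outputs and $\delta$ delay elements that has the following property. Any finite, equally large sets of sources and sinks whose height $h$ stays in $[0,\delta]$ can be joined by vertex-disjoint paths in the network unrolled over time.

For $\delta\le4n$, take a superconcentrator with $n+\delta$ inputs and outputs, and feed $\delta$ outputs back through unit delays. In step $t$, it joins the new sources and $h(t-1)$ occupied delay elements to the new sinks and $h(t)$ delay elements.

For $\delta>4n$, write $\delta=c+2\delta'$ with $c\in\{3n,3n+1\}$. Take $\mathcal N(\delta')$ with all delays doubled. It acts as two disjoint copies, one on the even steps and one on the odd steps. Add $c$ unit delays and two superconcentrators of size $O(n)$. The first leads from the inputs and the exits of the $c$ delays to the inner network and to $n+c$ bypass wires. The second leads from the inner network and the bypass wires to the outputs and the entrances of the $c$ delays. After step $t$, let the copy that is active in that step hold
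\[
h'(t)=\min\big\{\delta',\ \max\{0,\lfloor(h(t)-n)/2\rfloor\}\big\}
\]
paths. Since $|h(t)-h(t-1)|\le n$, we have $|h'(t)-h'(t-2)|\le n$. By induction, both copies can realize these heights, with paths only entering or only leaving in each step.

Both $h'(t)$ and $h'(t-1)$ lie between $(h(t)-c)/2$ and $h(t)/2$. So the remaining $h(t)-h'(t)-h'(t-1)$ paths number between $0$ and $c$, and we keep them in the unit delays. The two superconcentrators provide the required connections in each step.

The recursion has $O(\log(L+2))$ levels of size $O(n)$, since $\delta<n(L+1)$. Use $k$ inputs and $r$ outputs, and give each edge a separate indeterminate for each time modulo $L+1$. In any window of $L+1$ steps, an admissible pattern can be routed by \eqref{eq:height}. Its minor becomes $\pm1$ when the paths are given the multiplier $1$ and all other edges $0$. The product of these minors over all $L+1$ starting phases has degree less than $q$ in each variable. Lemma~\ref{lem:alon} and the proof of Lemma~\ref{lem:crit} complete the argument.
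\end{proof}

For the parameters $k>n-k=\delta$ of \cite{dang,dang2}, Remark~\ref{rem:small} gives $O(n)$ operations per step, over a field whose elements have $O(n)$ bits, in place of $O(n\log^2n)$ operations. The codes of those papers have the advantages that they are explicit and that most of their constants lie in a small subfield.

For fixed $n$ and large $\delta$, fast online multiplication of power series \cite{vdH} encodes any convolutional code with a polylogarithmic amortized number of operations per step, and with a smaller exponent than ours. Such an algorithm stores $\Theta(\delta)$ constants and performs different transforms in different steps, so it does not give a small time-invariant circuit. Theorem~\ref{thm:lower} applies to it as well. The encoder of Theorem~\ref{thm:main} has only $\log^{O(1)}\delta$ constants, performs the same operations in every step, and uses the least possible memory.

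We leave open whether time-invariant circuits can attain the bound $O(n\log(L+2))$ of Theorem~\ref{thm:varying}. The network in its proof, with generic multipliers that do not depend on time, is a natural candidate.

\end{document}
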